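# On the Exact Noise Threshold for Almost Sure Reachability in Oscillating Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marginally stable linear system with full-rank, zero-mean noise of finite third moment reaches neighborhoods of the origin almost surely exactly when it has at most two eigenvalues of modulus one. We determine how heavy the noise can be. Throughout, the noise is i.i.d. and its support contains a ball around the origin. Suppose that the eigenvalues of modulus one form a simple non-real pair excited by the noise, and that the noise entering the stable modes has a finite logarithmic moment. Let $b$ be the noise entering the oscillating mode, and let $h(r)=\int_1^r ds/(s\,\mathbb E\min\{|b|^2,s^2\})$. We prove that almost sure reachability holds if and only if $h$ is unbounded. No moment, symmetry, or tail regularity of $b$ is assumed. The same function limits the certificates: no drift function $V$ satisfies $V(x)/h(\|x\|)\to\infty$, and for reachable planar systems we construct one for which this ratio tends to one. We deduce that the third moment in the eigenvalue criterion can be lowered to a moment of order $s^2/(\ln s\,(\ln\ln s)^2)$, and that the exponent of $\ln\ln s$ cannot be increased. For heavier noise, the number of eigenvalues of modulus one no longer decides reachability.

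## I. Introduction

Almost sure reachability asks whether a stochastic system enters a target set with probability one from every initial state. For weak Feller systems and bounded open targets, it is equivalent to the existence of two certificates [2]: a *drift function*, which excludes escape to infinity, and a *variant*, which guarantees progress toward the target.

Kordabad, Majumdar, Motwani, and Soudjani [1] studied these certificates for linear systems. Their main result in the critical case, [1, Theorem 8], concerns spectral radius one with trivial Jordan blocks on the unit circle. For full-rank, zero-mean noise with a finite third moment, it states that reachability holds exactly when at most two eigenvalues have modulus one. The drift function proposed there grows like $\sqrt{\ln\|x\|}$. Later work treats sum-of-squares synthesis [3] and continuous-time systems with Brownian noise [4]. This leaves open which noise laws the theorem can tolerate, and which drift functions survive under them.

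If the eigenvalues of modulus one are roots of unity, periodic sampling of the critical modes gives an ordinary random walk, to which the Chung–Fuchs criterion [5] applies. An irrational rotation has no such reduction. It generates a walk on the non-commutative group of planar motions. Recurrence of these walks under a finite second moment is classical and goes back to Crépel (see [6]). Haböck [7] treats dependent increments and Varjú [8] proves local limit theorems, in both cases with at least two moments.

Tests in terms of the tail of the noise originate with Shepp [9], for symmetric walks on the line. There they are exact only under a regularity hypothesis, because recurrent walks can have arbitrarily heavy tails [10]. Sandrić [11] gave tests of this kind for planar Lévy and Lévy-type processes under symmetry and regularity hypotheses. To our knowledge, neither an exact test nor the optimal growth of drift functions was known for rotations with arbitrary noise.

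**Contribution.** Let $h$ be as in the abstract, and let the support of the noise contain a ball around the origin.

1. For systems whose critical part is one excited oscillating mode, and whose stable modes receive noise with a logarithmic moment, reachability holds if and only if $h(\infty)=\infty$ (Theorem 10). In the plane, the corresponding recurrence test also holds for random angles that depend on the noise (Theorem 7).
2. Every drift function for such a system satisfies $\liminf V(x)/h(\|x\|)<\infty$. In the reachable planar case, the rate $h$ is attained (Theorem 10).
3. The whole dichotomy of [1, Theorem 8] holds under a moment of order $s^2/(\ln s\,(\ln\ln s)^p)$ for $p=2$, and fails for every $p>2$ (Theorem 11). With heavier zero-mean noise, a rotation can either destroy or create reachability (Examples 2 and 3).

Our drift function is an analogue of the potential kernel of a planar walk [12]. We analyze it with the circle operators of Kazhdan and Guivarc'h and a Taylor expansion in the manner of Tutubalin; see [8] for these tools. The main additional step is to show that, for any noise law, the scales on which the expansion fails make only a bounded contribution.

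**Outline.** Section II states the problem. Section III constructs certificates for planar rotations, and Section IV treats linear systems. Section V gives the sharp moment condition and examples. Section VI concludes.

**Notation.** We identify $\mathbb R^2$ with $\mathbb C$ and write $\xi\cdot z=\operatorname{Re}(\bar\xi z)$. The unit circle $\mathbb T$ carries the uniform probability measure $d\xi$, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb T)$. We write $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$. Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on the system, the noise law, and any fixed test function. Further dependence is shown by a subscript.

## II. Preliminaries and Problem Statement

We consider
$$x_{k+1}=Ax_k+Bw_k,\qquad x_k\in\mathbb R^n,\tag{1}$$
where the $w_k\in\mathbb R^m$ are independent copies of $w$. As in [1], **the support of $w$ contains an open ball centered at the origin**. Moments are assumed only where stated.

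**Almost Sure Reachability Problem.** A set $G$ is *almost surely reachable* if $\mathbb P(\exists k\ge0: x_k\in G)=1$ for every $x_0\in\mathbb R^n$. Determine the noise laws for which every bounded open $G$ containing the origin is almost surely reachable.

For a Markov chain on $\mathbb R^n$, write $\Delta V(x)=\mathbb E[V(x_1)\mid x_0=x]-V(x)$.

**V1: Drift Criterion.** A *drift function* is a Borel function $V:\mathbb R^n\to\mathbb R_{\ge0}$ such that $V(x)\to\infty$ as $\|x\|\to\infty$ and $\Delta V\le0$ outside some compact set $C$.

We will verify progress toward the target directly, so the variant criterion is not needed. We use two classical theorems, and none of the proofs in [1].

**Theorem 1** ([13, Theorem 9.4.1]). *If a drift function exists, then $\mathbb P(\|x_k\|\to\infty)=0$ for every initial state.*

**Theorem 2** (Chung–Fuchs [5]). *Let $y_k$ be a random walk on $\mathbb R^d$ whose steps have characteristic function $\varphi$, and let $\varepsilon>0$. If*
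$$\sup_{0<q<1}\int_{\|t\|<\varepsilon}\operatorname{Re}\frac{1}{1-q\varphi(t)}\,dt=\infty,$$
*then $\liminf\|y_k\|<\infty$ almost surely. Otherwise $\|y_k\|\to\infty$ almost surely. The first alternative holds if $d=1$ and the steps have mean zero.*

By Fatou's lemma, the first alternative also holds if $\int_{\|t\|<\varepsilon}\operatorname{Re}(1-\varphi)^{-1}dt=\infty$.

## III. Drift Certificates for Planar Rotations

In this section we study
$$z_{k+1}=a_k(z_k+b_k),\qquad z_k\in\mathbb C,\tag{2}$$
where the pairs $(a_k,b_k)$ are independent copies of $(a,b)\in\mathbb T\times\mathbb C$. The variables $a$ and $b$ may be dependent. The only hypothesis is the following.

**Assumption 3.** *We have $\mathbb P(a\notin\mathbb R)>0$, and no $z\in\mathbb C$ satisfies $a(z+b)=z$ almost surely.*

In particular, $\mathbb E\bar a\ne1$, $\mathbb E\bar a^2\ne1$, and $\mathbb P(b\neq0)>0$. Define
$$M(r)=\mathbb E[|b|^2;|b|\le r],\qquad K(r)=\mathbb E\min\{|b|^2,r^2\},\qquad h(r)=\int_1^r\frac{ds}{sK(s)},\tag{3}$$
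with $h=0$ on $[0,1]$. The function $K$ is positive, nondecreasing, and locally absolutely continuous on $(0,\infty)$, and
$$K(r)=M(r)+r^2\mathbb P(|b|>r),\qquad K'(r)=2r\,\mathbb P(|b|>r)\ \text{ a.e.},\qquad K(r)=o(r^2).$$
The function $h$ is Lipschitz, and
$$\mathbb E\,h(|b|)=\int_1^\infty\frac{\mathbb P(|b|>r)}{rK(r)}\,dr\le\int_1^\infty\frac{dr}{r^3}<\infty.\tag{4}$$

**Normalization.** If $\mathbb E|b|^2<\infty$, we move the origin to $z_*=-\mathbb Eb/(1-\mathbb E\bar a)$. This replaces $b$ by $b+(1-\bar a)z_*$, which has mean zero. In both coordinate systems $h$ is asymptotic to a positive multiple of $\ln r$, so Theorem 7 below is unaffected. Lemmas 4 and 5 and Proposition 6 are stated under Assumption 3 and this normalization.

For each fixed $\delta\in(0,1)$ we then have
$$\big|\mathbb E[b;|b|\le\delta r]\big|=o\big(\sqrt{K(r)}\big)\qquad(r\to\infty).\tag{5}$$
Indeed, if $\mathbb E|b|^2<\infty$, the left side tends to zero. Otherwise $K(r)\to\infty$, and by Cauchy–Schwarz the left side is at most $N+\sqrt{\mathbb P(|b|>N)K(r)}$ for every $N>0$.

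For $r>0$, define a random unitary operator $\pi$ on $L^2(\mathbb T)$ and its mean $S_r$ by
$$(\pi u)(\xi)=e^{i\xi\cdot b/r}u(a\xi),\qquad S_ru=\mathbb E\,\pi u .$$
The map $r\mapsto S_r$ is continuous in operator norm. A rotation of the integration variable gives
$$\mathbb E\int_{\mathbb T}e^{i\xi\cdot (a(z+b))/r}u(\xi)\,d\xi=\int_{\mathbb T}e^{i\xi\cdot z/r}(S_ru)(\xi)\,d\xi.\tag{6}$$
Thus $S_r$ describes one step of (2) at spatial scale $r$. The first lemma gives bounds that hold at every large scale.

**Lemma 4.** *There is $r_0\ge1$ such that, for $r\ge r_0$, the operator $I-S_r$ is invertible and*
$$\|(I-S_r)^{-1}\|\lesssim \frac{r^2}{M(r/3)}.$$
*Moreover, $u_r:=r^{-2}(I-S_r)^{-1}1$ satisfies $\|u_r\|_1\lesssim K(r)^{-1/5}$.*

*Proof.* **Step 1: Commutators.** Put
$$D(u)=\mathbb E\|\pi u-u\|_2^2=2\operatorname{Re}\langle(I-S_r)u,u\rangle.$$
Let $\pi_1,\pi_2$ correspond to independent pairs $(a_1,b_1),(a_2,b_2)$, and set
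$$\zeta=a_1a_2\big((1-\bar a_2)b_1-(1-\bar a_1)b_2\big),\qquad \psi(\xi)=\mathbb E|e^{i\xi\cdot\zeta/r}-1|^2 .$$
We have $(\pi_1\pi_2u)(\xi)=e^{i\xi\cdot(b_1+\bar a_1b_2)/r}u(a_1a_2\xi)$. By unitarity,
$$\|\pi_1\pi_2u-\pi_2\pi_1u\|_2\le2\|\pi_1u-u\|_2+2\|\pi_2u-u\|_2.$$
Therefore
$$\int\psi|u|^2d\xi=\mathbb E\|\pi_1\pi_2u-\pi_2\pi_1u\|_2^2\le16D(u).$$
Since $\psi\le4$ and $|u(a\xi)|^2\le2|u(\xi)|^2+2|(\pi u-u)(\xi)|^2$, we also have $\int\psi(\xi)\,\mathbb E|u(a\xi)|^2d\xi\le40D(u)$. Hence $\Psi(\xi):=\psi(\xi)+\mathbb E\psi(\bar a\xi)$ satisfies
$$\int\Psi|u|^2d\xi\le56\,D(u).\tag{7}$$

**Step 2: A pointwise bound on $\Psi$.** We use $|e^{is}-1|^2\ge s^2/2$ for $|s|\le1$, together with
$$(\xi\cdot\zeta)^2+((\bar a\xi)\cdot\zeta)^2\ge(1-|\operatorname{Re}a|)\,|\zeta|^2.$$
Since $\mathbb E|\operatorname{Re}a|<1$, these give $r^2\Psi(\xi)\gtrsim\mathbb E[|\zeta|^2;|\zeta|\le r]$.

The variable $\zeta$ is not almost surely zero. Otherwise, for a typical value of $(a_2,b_2)$ with $a_2\neq1$, the point $-b_2/(1-\bar a_2)$ would be fixed by almost every map $z\mapsto a_1(z+b_1)$.

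Choose $\eta\in(0,1)$ and $L>0$ so that the event $\{|1-a_2|\ge\eta,\ |b_2|\le L\}$ has probability $p>0$. This event is independent of $(a_1,b_1)$, and on it
$$|b_1|\ge4L/\eta\quad\Longrightarrow\quad \tfrac{\eta}{2}|b_1|\le|\zeta|\le3|b_1|.\tag{8}$$
So $\mathbb E[|\zeta|^2;|\zeta|\le r]$ is at least $\frac{p\eta^2}{4}\big(M(r/3)-16L^2/\eta^2\big)$. For large $r$ it is also at least a positive constant. Consequently, for a suitable $r_0\ge\max\{1,12L/\eta\}$,
$$r^2\Psi(\xi)\gtrsim M(r/3)\gtrsim1\qquad(r\ge r_0,\ \xi\in\mathbb T).\tag{9}$$
The first claim follows from (7), (9), and the Lax–Milgram lemma.

**Step 3: An averaged bound on $1/\Psi$.** For $u=(I-S_r)^{-1}1$, inequality (7) gives $\int\Psi|u|^2\lesssim\|u\|_1$. By Cauchy–Schwarz, $\|u\|_1^2\le\int\Psi|u|^2\int\Psi^{-1}$. Hence
$$\|u_r\|_1\lesssim\int\frac{d\xi}{r^2\Psi(\xi)}.$$
Write $K=K(r)$. If $M(r/3)\ge K/2$, then (9) bounds this integral by $O(K^{-1})$, which suffices.

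Otherwise $\mathbb P(|b|>r/3)\ge K/(2r^2)$. By (8), the event $E=\{|\zeta|\ge\eta r/6\}$ has probability $\gtrsim K/r^2$. Together with (9), this yields
$$r^2\Psi(\xi)\gtrsim1+K\,\mathbb E\Big[\sin^2\frac{\xi\cdot\zeta}{2r}\,\Big|\,E\Big].$$
Jensen's inequality now gives
$$\|u_r\|_1\lesssim\sup_{y\ge\eta/12}\int_0^{2\pi}\frac{d\theta}{1+K\sin^2(y\cos\theta)}.$$
Uniformly in $y\ge\eta/12$, the set $\{s\in[-1,1]:|\sin(ys)|\le\varepsilon\}$ has length $O(\varepsilon)$. Its preimage under the cosine therefore has length $O(\sqrt\varepsilon)$. The integral is thus $O(\sqrt\varepsilon+K^{-1}\varepsilon^{-2})$, and we take $\varepsilon=K^{-2/5}$. ∎

The second lemma shows that $u_r$ is close to a constant on average over the scales.

**Lemma 5.** *For every $\varepsilon>0$ and all $R\ge r_0$,*
$$\int_{r_0}^R\Big\|u_r-\frac4{K(r)}\Big\|_1\frac{dr}{r}\le\varepsilon h(R)+O_\varepsilon(1).$$

*Proof.* Fix $\delta\in(0,1/3)$. Call $r$ *regular* if $r^2\mathbb P(|b|>\delta r)\le\delta K(r)$. Implied constants below do not depend on $\delta$.

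**Step 1: Irregular scales.** If $r$ is irregular and $s=\delta r$, then $sK'(s)>2\delta^3K(r)\ge2\delta^3K(s)$, apart from a null set. Hence
$$\int_{\{r\ge r_0\text{ irregular}\}}\frac{dr}{rK(r)^{1/5}}\le\frac1{2\delta^3}\int_{\delta r_0}^\infty\frac{K'(s)}{K(s)^{6/5}}\,ds<\infty.$$
By Lemma 4, the irregular scales contribute $O_\delta(1)$.

**Step 2: Expansion at a regular scale.** Let $r$ be regular, and put
$$K=K(r),\qquad b'=b\,\mathbf 1_{\{|b|\le\delta r\}},\qquad m_1=\mathbb Eb',\qquad m_2=\mathbb E[(b')^2].$$
Then $(1-\delta)K\le\mathbb E|b'|^2\le K$ and $\mathbb E|b'|^3\le\delta rK$. Also $2(\xi\cdot b')^2=|b'|^2+\operatorname{Re}(\bar\xi^2(b')^2)$. Taylor's formula gives, uniformly in $\xi$,
$$S_r1=1-\frac{K}{4r^2}+\beta+O\Big(\frac{\delta K}{r^2}\Big),\qquad \beta(\xi)=\frac ir\operatorname{Re}(\bar\xi m_1)-\frac1{4r^2}\operatorname{Re}(\bar\xi^2m_2).$$

**Step 3: Removing the mean and the anisotropy.** Define
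$$v(\xi)=\frac ir\operatorname{Re}\frac{\bar\xi m_1}{1-\mathbb E\bar a}-\frac1{4r^2}\operatorname{Re}\frac{\bar\xi^2m_2}{1-\mathbb E\bar a^2},$$
so that $v(\xi)-\mathbb Ev(a\xi)=\beta(\xi)$. By (5) and $|m_2|\le K=o(r^2)$, we have $\|v\|_\infty=o(\sqrt K/r)$. Therefore
$$|S_rv(\xi)-\mathbb Ev(a\xi)|\le\|v\|_\infty\,\mathbb E\min\{2,|b|/r\}\le2\|v\|_\infty\frac{\sqrt K}{r}=o(K/r^2).$$
For all sufficiently large regular $r$, it follows that
$$(I-S_r)(1+v)=\frac K{4r^2}+O\Big(\frac{\delta K}{r^2}\Big).$$
Since $M(r/3)\ge\mathbb E|b'|^2\ge2K/3$, Lemma 4 gives $\|(I-S_r)^{-1}\|\lesssim r^2/K$. Applying this inverse and using $\|v\|_\infty\to0$, we obtain $\|u_r-4/K\|_2\lesssim\delta/K$ for all sufficiently large regular $r$.

The regular scales thus contribute $O(\delta)h(R)+O_\delta(1)$. Taking $\delta$ small completes the proof. ∎

We can now solve the equation $\Delta F=g$ and determine the growth of the solution. Call $g:\mathbb C\to\mathbb R$ *admissible* if it is a radial Schwartz function whose Fourier transform vanishes outside the disc of radius $1/r_0$.

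**Proposition 6.** *For every admissible $g$ there is a continuous $F:\mathbb C\to\mathbb R$ with $\Delta F=g$ such that, for every $\varepsilon>0$,*
$$\Big|F(z)-\frac2\pi\Big(\int_{\mathbb C} g\Big)h(|z|)\Big|\le\varepsilon h(|z|)+O_\varepsilon(1).\tag{10}$$

*Proof.* Fourier inversion in polar coordinates gives
$$g(z)=\int_{r_0}^\infty\chi(1/r)\,J_0(|z|/r)\,\frac{dr}{r^3},\qquad J_0(|z|)=\int_{\mathbb T}e^{i\xi\cdot z}d\xi,$$
where $\chi$ is real and smooth and $\chi(0)=\frac1{2\pi}\int g$. Define
$$F_N(z)=\operatorname{Re}\int_{r_0}^N\chi(1/r)\int_{\mathbb T}\big(1-e^{i\xi\cdot z/r}\big)u_r(\xi)\,d\xi\,\frac{dr}r.\tag{11}$$
We have $\|u_r\|_1\lesssim1$ and $|1-e^{i\xi\cdot z/r}|\le|z|/r$. So $F_N$ converges locally uniformly to a continuous function $F$, and the scales $r>|z|$ contribute $O(1)$ uniformly in $N$ and $z$. Lemma 5 then gives $|F_N(z)|\lesssim1+h(|z|)$ uniformly in $N$.

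By (6) and $(I-S_r)u_r=r^{-2}$,
$$\Delta F_N(z)=\int_{r_0}^N\chi(1/r)\,J_0(|z|/r)\,\frac{dr}{r^3}\longrightarrow g(z).$$
Since $h$ is Lipschitz, (4) justifies dominated convergence. Hence $\Delta F=g$.

To prove (10), let $|z|\ge r_0$ and replace $u_r$ by $4/K(r)$ on $r_0\le r\le|z|$. By Lemma 5, the error is at most $\varepsilon h(|z|)+O_\varepsilon(1)$. What remains is
$$4\int_{r_0}^{|z|}\chi(1/r)\big(1-J_0(|z|/r)\big)\frac{dr}{rK(r)}=4\chi(0)h(|z|)+O(1).$$
Here we used $\chi(1/r)=\chi(0)+O(1/r)$, the Bessel bound $|J_0(s)|\lesssim s^{-1/2}$, and $K(r)\ge K(1)$. ∎

**Theorem 7.** *Under Assumption 3, the following hold for system (2) and every initial state.*

1. *If $h(\infty)<\infty$, then $|z_k|\to\infty$ almost surely.*
2. *If $h(\infty)=\infty$, then $\liminf|z_k|<\infty$ almost surely. Moreover, there are continuous $V_-,V_+:\mathbb C\to\mathbb R_{\ge0}$ with $V_\pm(z)/h(|z|)\to1$ as $|z|\to\infty$, such that $V_-$ is a drift function and $\Delta V_+$ is finite, continuous, and strictly positive.*

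*Proof.* Take a nonzero real radial Schwartz function $f$ whose Fourier transform is supported in the disc of radius $1/(2r_0)$. Put
$$g_+=f^2*e^{-|\cdot|^2},\qquad g_-(z)=(L^2-|z|^2)\,g_+(z).$$
Both functions are admissible, and $g_+>0$ everywhere. For large $L$ we have $\int g_->0$, although $g_-\le0$ outside the disc of radius $L$. This sign pattern is borrowed from linear programming bounds for sphere packing [14]. Let $F_\pm$ be the corresponding functions from Proposition 6.

If $h(\infty)<\infty$, then $F_+$ is bounded. Hence
$$\sum_{k<N}\mathbb Eg_+(z_k)=\mathbb EF_+(z_N)-F_+(z_0)$$
is bounded in $N$. Almost surely, every disc is therefore visited only finitely often.

If $h(\infty)=\infty$, then by (10) each ratio $F_\pm(z)/h(|z|)$ has a positive limit. Take $V_\pm$ to be the appropriate positive multiple of $F_\pm-\min F_\pm$, and apply Theorem 1 to $V_-$. ∎

The test depends only on the law of $|b|$. The rotation removes the mean and the anisotropy of the noise in Step 3 of Lemma 5. Only $1-\mathbb E\bar a$ and $1-\mathbb E\bar a^2$ are inverted there, so no Diophantine condition on the angle arises.

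## IV. Almost Sure Reachability for Linear Systems

Suppose that $\rho(A)=1$ and that the Jordan blocks on the unit circle have size one. In suitable coordinates $x=(y,s)$, system (1) reads
$$y_{k+1}=Qy_k+B_cw_k,\qquad s_{k+1}=A_ss_k+B_sw_k,\tag{12}$$
where $Q\in\mathbb R^{d\times d}$ is orthogonal and $\rho(A_s)<1$. The two components share the same noise and must be small at the same time. The next lemma handles this with the standard wandering-set argument of ergodic theory.

**Lemma 8.** *Suppose that $(Q,B_c)$ is controllable and $\mathbb E\ln(1+\|B_sw\|)<\infty$. If $\liminf\|y_k\|<\infty$ almost surely, then every open set containing the origin is almost surely reachable. If $\|y_k\|\to\infty$ almost surely, then no bounded set is.*

*Proof.* By the Markov property, an almost surely reachable set is almost surely visited at arbitrarily late times. This proves the second claim. We prove the first in three steps.

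**Step 1: A zero–one law.** Since $\sup_k\|A^k\|<\infty$, trajectories driven by the same noise remain at bounded distance. Thus the events $\{\|y_k\|\to\infty\}$ and $\mathcal E=\{\|x_k\|\to\infty\}$ do not depend on the initial state, and they are tail events of the noise. In particular, $\mathbb P(\mathcal E)\in\{0,1\}$.

**Step 2: Joint returns.** Extend the noise to a two-sided i.i.d. sequence $\omega=(w_k)_{k\in\mathbb Z}$ with shift $\sigma$. By the logarithmic moment, the series
$$s^*(\omega)=\sum_{j\ge1}A_s^{j-1}B_sw_{-j}$$
converges almost surely. It satisfies $s^*(\sigma\omega)=A_ss^*(\omega)+B_sw_0$.

The invertible map $T(\omega,y)=(\sigma\omega,Qy+B_cw_0)$ preserves $\mu=\mathbb P\otimes\mathrm{Leb}$. Choose $L$ so that $\mathcal D=\{\|s^*\|\le L,\ \|y\|\le1\}$ has positive measure. Let $\mathcal W$ consist of the points of $\mathcal D$ that never return to $\mathcal D$. The sets $T^k\mathcal W$ are pairwise disjoint. Hence, for $\mathcal B_R=\{\|y\|\le R\}$,
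$$\sum_{k\ge0}\mu(\mathcal W\cap T^{-k}\mathcal B_R)=\sum_{k\ge0}\mu(T^k\mathcal W\cap\mathcal B_R)\le\mu(\mathcal B_R)<\infty.$$
So $\|y_k\|\to\infty$ for almost every point of $\mathcal W$, which forces $\mu(\mathcal W)=0$.

Almost every point of $\mathcal D$ therefore returns infinitely often. For such a point, the trajectory started at $(y,s^*(\omega))$ does not diverge. By Step 1, $\mathbb P(\mathcal E)=0$.

**Step 3: Entering the target.** Let $G$ be open with $0\in G$. By controllability, $d$ inputs from the ball in the support of $w$ can add any sufficiently short vector to $Q^dy$. Since $Q$ is orthogonal, finitely many such inputs steer $y$ to zero. Zero inputs then bring $x$ into $G$.

By continuity, nearby input sequences also steer nearby initial states into $G$, and these sequences have positive probability. So the probability $p(x)$ of reaching $G$ from $x$ is bounded away from zero on compact sets. By Lévy's zero–one law, $p(x_k)\to0$ almost surely on the event that $G$ is never reached. That event is thus contained in $\mathcal E$ up to a null set. ∎

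**Assumption 9.** *We have $\rho(A)=1$, and the eigenvalues of modulus one are a simple non-real pair $\lambda,\bar\lambda$. A left eigenvector $\ell$, with $\ell A=\lambda\ell$, satisfies $\ell B\ne0$. Moreover, $\mathbb E\ln(1+\|B_sw\|)<\infty$.*

The last condition is empty when $n=2$. The matrix $B$ may have rank one.

**Theorem 10.** *Under Assumption 9, let*
$$h(r)=\int_1^r\frac{ds}{s\,\mathbb E\min\{|\ell Bw|^2,s^2\}}.$$

1. *If $h(\infty)<\infty$, then no bounded set is almost surely reachable, and no drift function exists.*
2. *If $h(\infty)=\infty$, then every open set containing the origin is almost surely reachable.*
3. *Every drift function satisfies $\liminf_{\|x\|\to\infty}V(x)/h(\|x\|)<\infty$.*
4. *If $h(\infty)=\infty$ and $n=2$, then some continuous drift function satisfies $V(x)/h(\|x\|)\to1$.*

*Proof.* **Part A: Reachability and the attained rate.** The map $x\mapsto z=\ell x$ sends $\mathbb R^n$ onto $\mathbb C$, and its kernel is the stable subspace. We may therefore use $z$ as the coordinate $y$ in (12). It obeys (2) with $a=\lambda$ and $b=\bar\lambda\ell Bw$.

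Assumption 3 holds because $b$ is not constant. The critical part is controllable because the range of $\ell B$ contains a real line, and multiplication by $\lambda$ moves this line to a different one. Claims 1 and 2 now follow from Theorem 7, Lemma 8, and Theorem 1.

For fixed $c>0$ we have $h(cr)=h(r)+O(1)$. If $n=2$, then $|\ell x|\asymp\|x\|$, so $V(x)=V_-(\ell x)$ proves claim 4.

**Part B: No faster drift function exists.** By claim 1, we may assume $h(\infty)=\infty$. Suppose that $V$ is a drift function with $V(x)/h(\|x\|)\to\infty$, and take its compact set $C$ to be nonempty. Put $W(x)=V_+(\ell x)$. Since $W(x)\lesssim1+h(\|x\|)$, the function $V-NW$ is bounded below for every $N>0$.

Let $\tau$ be the hitting time of $C$. The process
$$(V-NW)(x_{k\wedge\tau})+N\sum_{j<k\wedge\tau}\Delta V_+(z_j)$$
is a supermartingale, and its first term is bounded below. Hence $\sum_{j<\tau}\Delta V_+(z_j)<\infty$ almost surely. The full series diverges almost surely, since $\liminf|z_j|<\infty$ and $\Delta V_+$ is continuous and positive. Therefore $\tau<\infty$ almost surely.

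Fatou's lemma gives $(V-NW)(x_0)\ge\mathbb E(V-NW)(x_\tau)\ge-N\max_CW$. Thus
$$V(x_0)\ge N\big(W(x_0)-\max\nolimits_CW\big)\qquad\text{for every }N>0.$$
This is impossible when $W(x_0)>\max_CW$. Such an $x_0$ exists because $W$ is unbounded. ∎

For this class of systems, Theorem 10 identifies exactly the noise laws that permit reachability. It also rules out every template whose ratio to $h$ tends to infinity, whatever its functional form.

## V. The Limitations of Moment and Spectral Conditions

We return to the full setting of [1, Theorem 8]. Put $X=16+\|w\|$ and consider the condition
$$\mathbf M_p:\qquad\mathbb E\,\frac{X^2}{\ln X\,(\ln\ln X)^p}<\infty.$$
For $p\ge0$ it is weaker than finite variance, and it becomes weaker as $p$ increases.

**Theorem 11.** *Let $\rho(A)=1$, let the Jordan blocks on the unit circle have size one, and let $B$ be invertible.*

1. *Suppose that $w$ has mean zero and satisfies $\mathbf M_2$. Then every bounded open set containing the origin is almost surely reachable if and only if $A$ has at most two eigenvalues of modulus one, counted with multiplicity.*
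2. *For every $p>2$, there is a zero-mean noise on $\mathbb R^2$ with a positive density that satisfies $\mathbf M_p$, and for which no bounded set is almost surely reachable whenever $n=2$ and the eigenvalues of $A$ are non-real.*

*Proof.* **Part A: Sufficiency of $\mathbf M_2$.** Let $\widetilde K(r)=\mathbb E\min\{X^2,rX\}$ and $\kappa(r)=(\ln r\,\ln\ln r)^{-2}$. Splitting the integral at $r=X$ gives
$$\int_{16}^\infty\min\{X^2,rX\}\,\kappa(r)\,\frac{dr}r\lesssim\frac{X^2}{\ln X\,(\ln\ln X)^2}.$$
So $\int_{16}^\infty\widetilde K\kappa\,dr/r<\infty$. Since $\int_{16}^\infty\sqrt\kappa\,dr/r=\infty$, Cauchy–Schwarz yields
$$\int_1^\infty\frac{dr}{r\widetilde K(r)}=\infty.\tag{13}$$
The hypotheses of Lemma 8 hold, so it suffices to study $y_k\in\mathbb R^d$.

*Case 1: $d=2$ with non-real eigenvalues.* Here $K\lesssim\widetilde K$, so (13) and Theorem 10 give reachability.

*Case 2: $d\le2$ with real eigenvalues.* Now $Q^2=I$, and $y_{2k}$ is a random walk with a zero-mean step $Y$. Theorem 2 settles $d=1$. For $d=2$, let $\varphi$ be the characteristic function of $Y$. For $\xi\in\mathbb T$, put
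$$K_\xi(r)=\mathbb E\min\{|\xi\cdot Y|^2,r|\xi\cdot Y|\},\qquad M_\xi(r)=\mathbb E[|\xi\cdot Y|^2;|\xi\cdot Y|\le r].$$
Then $0<K_\xi\lesssim\widetilde K$, and $M_\xi=K_\xi-rK_\xi'$ almost everywhere. Since $Y$ has mean zero, $|1-\varphi(\xi/r)|\le2K_\xi/r^2$. Also $\operatorname{Re}(1-\varphi(\xi/r))\ge M_\xi/(3r^2)$. By (13), for every $\xi$,
$$\int_1^\infty\operatorname{Re}\frac1{1-\varphi(\xi/r)}\frac{dr}{r^3}\ge\frac1{12}\int_1^\infty\Big(\frac1{rK_\xi}-\frac{K_\xi'}{K_\xi^2}\Big)dr=\infty.$$
Integrating over $\xi$ and applying Theorem 2 gives $\liminf\|y_k\|<\infty$ almost surely.

*Case 3: $d\ge3$.* The support of $B_cw$ contains a ball. Its characteristic function is therefore at most $e^{-c\|t\|^2}$ in modulus for $\|t\|\le1$, with some $c>0$. Since $Q$ is orthogonal, that of $y_k$ is at most $e^{-ck\|t\|^2}$ there. As in Theorem 7, choose a positive Schwartz function $g$ on $\mathbb R^d$ whose Fourier transform is supported in the unit ball. Fourier inversion gives $\mathbb Eg(y_k)\lesssim k^{-d/2}$. This is summable, so $\|y_k\|\to\infty$ almost surely.

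**Part B: Failure for $p>2$.** Choose $\alpha\in(1,p-1)$, and give $w$ a density proportional to $X^{-4}(\ln\ln X)^\alpha$. Then $\mathbb P(\|w\|>r)\asymp r^{-2}(\ln\ln r)^\alpha$ for large $r$. Condition $\mathbf M_p$ holds because $p-\alpha>1$. On the other hand, $|\ell Bw|\asymp\|w\|$, so $K(r)\asymp\ln r\,(\ln\ln r)^\alpha$. Thus $h(\infty)<\infty$, and Theorem 10 applies. ∎

In the examples, $R_\theta$ is the planar rotation by any angle $\theta\notin\pi\mathbb Z$. The first shows that logarithmic certificates fail before reachability does.

**Example 1.** Let $A=R_\theta$ and $B=[1,0]^\top$. Let $w$ have the Student density $(2+w^2)^{-3/2}$. Then $K(r)\sim2\ln r$ and $h(r)\sim\frac12\ln\ln r$. By Theorem 10, every neighborhood of the origin is almost surely reachable, but no drift function satisfies $V(x)\gtrsim(\ln\|x\|)^\varepsilon$ at infinity for any $\varepsilon>0$. This excludes the template of [1].

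More generally, write $\ln_j$ for the $j$-fold logarithm. A tail $\mathbb P(|w|>r)\asymp r^{-2}\ln_2r\cdots\ln_jr$ gives $h\asymp\ln_{j+1}$. No fixed number of nested logarithms therefore grows slowly enough for all admissible noise laws.

The last two examples compare $A=I_2$ with $A=R_\theta$, taking $B=I_2$. These matrices have the same spectral radius, Jordan block sizes, and number of eigenvalues of modulus one. In both examples the noise has mean zero, and $\varphi$ is its characteristic function.

**Example 2** (Rotation destroys reachability). Let $w$ have independent symmetric coordinates. The first has a positive density and tail $\asymp r^{-2}\ln r$, and the second is uniform on $[-1,1]$. Then $K(r)\asymp\ln^2r$, so reachability fails for every $R_\theta$.

For $A=I_2$, we have $0\le1-\varphi(t)\lesssim t_1^2\ln^2(1/|t_1|)+t_2^2$ near zero. Integrating first in $t_2$ gives, for small $\varepsilon$,
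$$\int_{\|t\|<2\varepsilon}\frac{dt}{1-\varphi(t)}\gtrsim\int_0^{\varepsilon^2}\frac{dt_1}{t_1\ln(1/t_1)}=\infty.$$
Reachability holds by Theorem 2 and Lemma 8.

**Example 3** (Rotation creates reachability). Let $n_1=4$ and $n_{j+1}=e^{n_j}$. Let $Y=n_j$ with probability $2^{-j}/n_j$ for $j\ge1$, and $Y=0$ otherwise, so that $\mathbb EY=1$. Put $w=v+(Y-1,0)$, where $v$ is independent of $Y$ and uniform on the centered disc of radius $2$.

For $n_j\le r\le\sqrt{n_{j+1}}$ we have $K(r)\lesssim1+n_j+r^2/n_{j+1}\lesssim n_j$. Each of these intervals adds at least a fixed positive amount to $h$. So reachability holds for every $R_\theta$.

For $A=I_2$, let $\varphi_v$ be the characteristic function of $v$. Near zero, $\operatorname{Re}(1-\varphi)\ge1-|\varphi_v|\gtrsim\|t\|^2$. For small $t_1>0$, put $Z=t_1(Y-1)$. Then $\operatorname{Im}\varphi=-\varphi_v\,\mathbb E[Z-\sin Z]$, and
$$\mathbb E[Z-\sin Z]\ge\frac{t_1}{3}\,\mathbb E[Y;Y\ge3/t_1]-\frac{t_1^3}6\gtrsim t_1^{3/2},$$
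where the last step uses $n_j\ge4^j$. The case $t_1<0$ is symmetric. Hence $|1-\varphi(t)|\gtrsim t_2^2+|t_1|^{3/2}$, and $|1-\varphi|^{-1}$ is integrable near zero. Since $|1-q\varphi|\ge\max\{1-q,\ q|1-\varphi|\}$, Theorem 2 shows that the walk diverges almost surely.

## VI. Conclusion

For linear systems with one excited oscillating mode and a logarithmic moment on the stable modes, a single integral of the truncated second moment decides almost sure reachability. The same integral bounds the growth of all drift functions, and this bound is attained in the plane. The eigenvalue criterion of [1] extends to $\mathbf M_2$ and to no $\mathbf M_p$ with $p>2$.

Two questions remain open here. We have not determined the optimal growth of drift functions along stable directions. We also have no exact test when the noise entering the stable modes lacks a logarithmic moment.
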